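# Mobility-Based Tight Bounds for Non-Convex Finite-Sum Learning with Anonymous Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction finds an $\epsilon$-stationary point of an average of $n$ smooth functions with $O(n+\sqrt n\,\epsilon^{-2})$ gradient evaluations. However, it needs to know which function is being evaluated. For the anonymous oracle, which evaluates a random function at a fixed number of points and hides its index, existing techniques leave the coefficient of $\epsilon^{-2}$ anywhere between $\sqrt n$ and $n$. We show that it is $n$. Firstly, we turn a model of user mobility from hierarchical federated learning into a lower-bound technique: the users are regrouped whenever the model moves, and the objective is encoded in small changes of the cluster sizes. Secondly, we prove that every randomized algorithm needs $\Omega(n^2+n\epsilon^{-2})$ queries, even when each function is smooth, provided that $\epsilon$ is not exponentially small in $n$. Finally, we give a two-point algorithm that matches this bound up to a constant factor. Thus $n$ anonymous users are as costly as $n^2$ identified ones.

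**Index Terms.** Finite-sum optimization, anonymous users, user mobility, variance reduction, oracle complexity.

## I. Introduction

Many learning tasks minimize the average $f$ of $n$ loss functions, each held by one user. Variance reduction [1], [2] exploits this structure by combining occasional exact gradients with cheap gradient differences. Let $L$ be the smoothness constant, $\Delta$ the initial optimality gap, and $\Gamma=L\Delta/\epsilon^2$. In [3] and [4], an $\epsilon$-stationary point is found with $O(n+\sqrt n\,\Gamma)$ evaluations. Matching lower bounds under mean-squared smoothness are given in [3]–[5], and individually smooth losses are treated in [6].

These algorithms address the users by their indices, which is impossible when the reports are anonymous. In [7], it is proved that hiding the indices forces $\Omega(n^2)$ queries. In [8], it is shown that $\tilde O(n^2)$ anonymous queries recover an exact gradient, by rounding the empirical frequencies of the answers. The resulting bounds for convex sums carry a factor $n$ in the leading term, whereas the lower bounds quoted there carry $\sqrt n$. This raises the question of whether anonymity is a one-time cost or a cost paid throughout training.

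The same gap arises for non-convex sums, which are the subject of this paper. Inserting the estimator of [8] into [3] gives $\tilde O(n^2+n\Gamma)$ queries, while the best lower bound we know of is $\Omega(n^2+\sqrt n\,\Gamma)$. The bound $\Omega(\Gamma\sigma/\epsilon)$ of [9], for noise of variance $\sigma^2$, does not narrow the gap. It relies on an event of probability of order $\epsilon^2/\sigma^2$, so it requires $n\gtrsim\sigma^2/\epsilon^2$ equally likely components.

Our starting point is the mobility model of Feng et al. [10], in which users roam among clusters according to a Markov chain. At equilibrium the cluster sizes stay fixed while the membership keeps changing. An anonymous learner can measure the size of a cluster, but it cannot list the members. Hence, if the users are regrouped as the *model* moves through parameter space, an expensive head count at one place says nothing about the next.

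Three difficulties stand between this idea and a proof. *Firstly*, a few samples reveal all the local gradients that occur at a point, so only their multiplicities can be hidden. *Secondly*, no point may expose many groupings at once, since the memberships would then identify the user. *Finally*, function values are also reported, and they must not give away the route to the solution. We resolve these difficulties and make the following contributions.

- We prove the lower bound $\Omega(M^2+M\Gamma)$, where $M=\min\{n,\sigma/\epsilon\}$. It holds for all randomized algorithms, any fixed number of points per query, individually smooth losses, and $2\le\Gamma\le e^{cM}$.
- We give an anonymous algorithm that uses $O(n^2+n\Gamma)$ queries, with no logarithmic factor and no bound on the variance.
- Together with the streaming bound of [3], [4], these results determine the anonymous complexity up to a constant factor in the stated range.

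We also use several earlier ideas. Hiding information in a small imbalance is the argument of [7]. Chains of gated coordinates come from [11], and embedding a path into a potential function is familiar from [12], [13]. Our algorithm combines the estimator of [8], the normalized steps of [3], and backtracking in the spirit of [14].

## II. System Model

This section defines the learning problem and then the mobility model. Mobility is only a tool for building hard instances, and it is not an assumption on the problem.

### A. Network Setup

User $i\in[n]$ holds a differentiable loss $f_i:\mathbb R^d\to\mathbb R$. The global loss is $f=\frac1n\sum_i f_i$, and $f(0)-\inf f\le\Delta$.

We use the stochastic first-order oracle of [8]. A *query* consists of $B$ points $x_1,\dots,x_B$. The oracle draws a fresh uniform $i\in[n]$ and returns
$$
\big(f_i(x_1),\nabla f_i(x_1),\dots,f_i(x_B),\nabla f_i(x_B)\big)
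$$
without revealing $i$. We consider two classes of instances, in any dimension and with $\sigma=\infty$ allowed.

- *Mean-squared class:* for all $x,x'$, we have $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2$ and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.
- *Individual class:* every $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma$ for all $i$ and $x$.

The second class is contained in the first. A randomized algorithm, which knows all the parameters, *solves* a class if on every instance it outputs $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $2/3$. The complexity of the class is the smallest query budget for which this is possible. Throughout,
$$
\Gamma=L\Delta/\epsilon^2,\qquad M=\min\{n,\sigma/\epsilon\},\qquad \nu=6B .
$$

### B. User Mobility Model

Let $\mathcal A$ be a finite set of *sites*, each of which will occupy a region of parameter space. At site $a$, the users are divided into a cluster $\mathcal C_a(0)$ and its complement by independent fair coins. Along any sequence of distinct sites, this is the two-cluster chain of [10] at equilibrium, with staying probability $1/2$.

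Fix a noise level $m\in[1,n]$ and an integer $D\ge1$, and let $\lambda=\lfloor n/m\rfloor$. To store a number $b_a\in\{0,\dots,D\}$ at site $a$, we move the first $\lambda b_a$ users of the complement into the cluster, and we call the result $\mathcal C_a(b_a)$. Define
$$
\xi_{i,a}=\frac{n\,\mathbb 1\{i\in\mathcal C_a(b_a)\}-|\mathcal C_a(0)|}{\lambda}.
$$
Then
$$
\frac1n\sum_{i=1}^n\xi_{i,a}=b_a,\qquad |\xi_{i,a}-b_a|\le \frac n\lambda\le 2m. \tag{1}
$$

For $A\subseteq\mathcal A$, let $Q_{A,b}$ be the law of the membership pattern $(\mathbb 1\{i\in\mathcal C_a(b_a)\})_{a\in A}$ of a uniform user. The next lemma shows that one such pattern says little about the stored numbers.

**Lemma 1.** *Suppose that*
$$
\nu\ln(3|\mathcal A|)<2^{-\nu-3}n,\qquad \nu D\le 2^{-\nu-2}m. \tag{2}
$$
*Then there is an outcome of the coins for which all clusters are well defined and, for all $|A|\le\nu$ and $b,b'\in\{0,\dots,D\}^A$,*
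$$
\mathrm{KL}(Q_{A,b'}\,\|\,Q_{A,b})\le\frac{\nu2^{\nu+4}}{m^2}\sum_{a\in A}(b_a-b'_a)^2 .
$$

*Proof:* See Appendix A. ∎

We fix such an outcome. It may be disclosed to the algorithm.

## III. Anonymous Learning with Mobile Users

In this section, we construct the hard instances and bound from below the number of queries needed to solve them.

### A. Instance Description

The instance depends on a secret $t\in\{\pm1\}^K$, where $K=JD$. The coordinates are split into $J$ blocks $I_j=\{(j-1)D+1,\dots,jD\}$. A model is a point $x=(p,y)\in\mathbb R\times\mathbb R^K$, and we call $p$ the *clock*.

*1) Building Blocks:* Let
$$
q(s)=\sin^2\!\Big(\frac\pi2\min\{s_+,1\}\Big),\qquad h(s)=q\Big(\frac{s+3}5\Big),
$$
where $s_+=\max\{s,0\}$. Both functions are nondecreasing with values in $[0,1]$. Moreover, $q'^2=\pi^2q(1-q)$, and $h'\ge1/6$ on $[-2,1]$. Let $w$ be the quadratic B-spline,
$$
w(s)=\tfrac34-s^2\ \text{ for }|s|\le\tfrac12,\qquad w(s)=\tfrac12\big(\tfrac32-|s|\big)_+^2\ \text{ otherwise}.
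$$
Write $z_l=t_ly_l$, $q_l=q(z_l)$, $h_l=h(z_l)$ and $u_l=q(|y_l|)$. For $k\in I_j$, define
$$
P_k=\prod_{l\le k}q_l,\qquad Z_j=\prod_{l\in I_j}q_l,\qquad X_k=Z_{j-1}\prod_{l\in I_j,\ l\le k}q_l,
$$
$$
V_k=\sum_{l\in I_j,\ l\le k}X_l\prod_{l'=l+1}^{k}u_{l'},\qquad U_k=D\sum_{j'=1}^{j-1}Z_{j'-1}Z_{j'}+V_k .
$$
We set $P_0=Z_0=X_0=1$ and $U_0=h_{K+1}=0$. Note that $P_k\le X_k$. A point *matches* block $j$ if $Z_j>0$, that is, if $y$ has the signs of $t$ on all of $I_j$.

*2) Global Loss:* To each integer level $r$ we attach a reward $\beta_r(y)$. For $0\le k<K$, let
$$
\beta_{2k}=8U_k+P_kh_{k+1},\qquad \beta_{2k+1}=\beta_{2k}+4P_{k+1}.
$$
Let $\beta_r=4r$ for $r<0$, and $\beta_r=8U_K$ for $r\ge2K$. The global loss is
$$
G(p,y)=p+\frac12\sum_{l=1}^K(|y_l|-1)_+^2-\sum_{r\in\mathbb Z}w(p-r)\beta_r-\sum_{j=2}^JZ_j\sum_{l\in I_{j-1}}h_l . \tag{3}
$$

The first term pulls the clock backward, and the rewards push it forward as long as the signs passed so far are correct. The term $P_kh_{k+1}$ steers the next coordinate toward its correct sign. The term $V_k$ keeps paying for a correct prefix after a wrong turn, so that right and wrong branches start at nearly the same height. The last sum restores a block once its successor is matched.

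*3) Local Losses:* Let $\omega_k(p)=w(p-2k)+w(p-2k-1)$ for $0\le k<K$, and let $\omega_K(p)=\sum_{r\ge2K}w(p-r)$.

Take a block $j$ and a sign string $v$ of length $e\in\{1,\dots,D\}$. Put $k=(j-1)D+e$ and
$$
\chi_{j,v}=\prod_{l=1}^{e}q\big(v_l\,y_{(j-1)D+l}\big).
$$
Let $v^-$ be $v$ without its last sign, with $\chi=1$ for the empty string. The pair $(j,v)$ has two sites $a$. For both, $\rho(a)$ denotes the length of the longest common prefix of $v$ and the $j$-th block of $t$.

- The *height site* stores $b_a=\rho(a)$ and has the profile
$$\varphi_a=8\,\omega_k(p)\,Z_{j-1}\,\chi_{j,v}.$$
- The *guide site* stores $b_a=\mathbb 1\{\rho(a)=e\}$ and has the profile
$$\varphi_a=Z_1\cdots Z_{j-1}\,\chi_{j,v^-}\big[\omega_{k-1}(p)\,h(v_ey_k)+4w(p-2k+1)\,q(v_ey_k)\big].$$

There are $|\mathcal A|\le4J2^D$ sites. Expanding $u_l=q(y_l)+q(-y_l)$ gives $V_k=Z_{j-1}\sum_{|v|=e}\rho(j,v)\,\chi_{j,v}$, where $\rho(j,v)$ is the prefix length above. Therefore $G=G_0-\sum_ab_a\varphi_a$, where
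$$
\begin{aligned}
G_0={}&p+\frac12\sum_l(|y_l|-1)_+^2-\sum_{r<0}4r\,w(p-r)\\
&-8D\sum_{j=1}^J\sum_{k\in I_j}\omega_k(p)\sum_{j'=1}^{j-1}Z_{j'-1}Z_{j'}-\sum_{j=2}^JZ_j\sum_{l\in I_{j-1}}h_l .
\end{aligned} \tag{4}
$$
User $i$ receives the loss
$$
f_i=G_0-\sum_a\xi_{i,a}\varphi_a=G-\sum_a(\xi_{i,a}-b_a)\varphi_a. \tag{5}
$$
By (1), the average of these losses is exactly $G$.

A site is *active* at $x$ if $\varphi_a(x)\ne0$. Each $\varphi_a$ is nonnegative and continuously differentiable, so an inactive site contributes to neither the value nor the gradient.

### B. Complexity Analysis

We first check that the instance is regular.

**Lemma 2.** *At most six sites are active at any point. There is a universal constant $C_0\ge1$ such that, if $D\le m$, then every $\nabla f_i$ is $C_0m$-Lipschitz, $\|\nabla f_i-\nabla G\|\le C_0m$ everywhere, and $G(0)-\inf G\le C_0K$.*

*Proof:* See Appendix B. ∎

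Next, every approximately stationary point lies at the end of the secret path.

**Lemma 3.** *If $\|\nabla G(x)\|\le1/200$, then $x$ matches block $J$.*

*Proof:* See Appendix C. ∎

Reaching that end costs order $m^2$ queries per coordinate.

**Lemma 4.** *Assume (2) and $D\ge8$. Let $T$ be such that either $J=1$ or $(BT+1)J\le2^{D/2-4}$. Suppose that, for uniformly random $t$, an algorithm with $T$ queries to (5) outputs a point matching block $J$ with probability at least $2/3$. Then*
$$
T\ge\frac{Km^2}{72\,\nu^2\,2^{\nu+12}} .
$$

*Proof:* See Appendix D. ∎

Rescaling the instance and combining Lemmas 2–4 gives the main result.

**Theorem 1.** *For every $B\ge1$ there is a constant $c=2^{-O(B)}$ with the following property. If $M\ge1/c$ and $2\le\Gamma\le e^{cM}$, then every randomized algorithm that solves the individual class needs at least*
$$
c\,(M^2+M\Gamma)
$$
*queries. Dimension at most $1+\Gamma/M$ suffices.*

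*Proof:* See Appendix E. ∎

**Remark 1:** *The regrouping is what defeats two-point queries. If all sites shared one base cluster, then a pair of sites would expose the few users on which their clusters differ. With mobility, every membership pattern is shared by a constant fraction of the users, and the extra users disappear in that crowd.*

**Remark 2:** *Some limit on the content of a query is necessary. If the oracle returns the entire sampled function, then $O(n^2\log n)$ queries determine $f$ [8]. Since $c=2^{-O(B)}$, the lower bound for $\sigma=\infty$ and polynomially bounded $\Gamma$ remains $n^{1-o(1)}\Gamma$ whenever $B=o(\log n)$.*

## IV. Hierarchical Descent with Backtracking

In this section, we match Theorem 1 with an algorithm that uses $B=2$.

### A. Learning Task

We work in the mean-squared class with $\sigma=\infty$. An exact gradient can be recovered with constant probability from $O(n^2)$ queries. Making every recovery succeed would cost a logarithmic factor, and a failed recovery can be arbitrarily wrong. We therefore allow failures and undo their effects later.

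### B. Algorithm Description

Let $\eta=\epsilon/(4L)$, $g=n\epsilon^2/(16L)$ and $R=\lceil10\Delta/g\rceil$. The algorithm has three nested levels, named after those of [10].

*1) Local Update:* Given $x$ and $x^+$, one anonymous user reports $\nabla f_i(x^+)-\nabla f_i(x)$.

*2) Edge Update:* Given a model $x$ and a gradient estimate $\hat v$, set $x^+=x-\eta\hat v/\|\hat v\|$. Add the average of $40n$ local updates to $\hat v$, and replace $x$ by $x^+$.

*3) Cloud Update:* A *census* at $x$ makes $320n^2$ queries at $x$ and groups identical answers. It rounds the frequency of each group to the nearest multiple of $1/n$, and returns the weighted sums $\hat f(x)$ and $\widehat{\nabla f}(x)$. The cloud keeps a stack of models and uses censuses to test whether the top one is as good as its height requires.

**Algorithm 1: Hierarchical Descent with Backtracking**

1. Initialize the stack with $x^0=0$ at height $0$.
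2. For each of $R$ rounds:
   - Let $x^H$ be the top of the stack. Take a fresh census at $0$ and another at $x^H$.
   - If $H\ge1$ and $\hat f(x^H)>\hat f(0)-Hg$, remove $x^H$ and end the round.
   - Set $x=x^H$ and $\hat v=\widehat{\nabla f}(x^H)$.
   - Repeat $n$ times: if $\|\hat v\|\le3\epsilon/4$, record $x$ and end the round; otherwise perform an edge update.
   - Push $x$ onto the stack.
3. Choose a round uniformly. Return its recorded point, or $0$ if it has none.

### C. Convergence Analysis

**Theorem 2.** *On the mean-squared class with $\sigma=\infty$, Algorithm 1 makes $O(n^2+n\Gamma)$ queries and returns an $\epsilon$-stationary point with probability at least $4/5$.*

*Proof:* See Appendix F. ∎

For small $\sigma$ we use the streaming guarantee of [4] (see also [3]). Under the two mean-squared conditions, PAGE returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ from $O(1+\sigma^2/\epsilon^2+(1+\sigma/\epsilon)\Gamma)$ independent samples, each evaluated at no more than two points. It uses no indices. When $\sigma/\epsilon\le n$, we run it with accuracy $\epsilon/3$ and apply Markov's inequality. Otherwise we run Algorithm 1.

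**Corollary 1.** *Fix $B\ge2$, and let $M$ and $\Gamma$ be as in Theorem 1. The anonymous complexity of both the individual class and the mean-squared class is*
$$
\Theta\!\left(\min\Big\{n,\frac\sigma\epsilon\Big\}^2+\min\Big\{n,\frac\sigma\epsilon\Big\}\frac{L\Delta}{\epsilon^2}\right).
$$

## V. Performance Comparison

The comparison in this section is analytical. The table takes $\sigma=\infty$ and a fixed $B\ge2$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Identified users [3]–[5] | $\Omega(n+\sqrt n\,\Gamma)$ | $O(n+\sqrt n\,\Gamma)$ |
| Anonymous users, combining [3]–[5], [7], [8] | $\Omega(n^2+\sqrt n\,\Gamma)$ | $\tilde O(n^2+n\Gamma)$ |
| Anonymous users, this paper | $\Omega(n^2+n\Gamma)$ | $O(n^2+n\Gamma)$ |

*1) Impact of Anonymity:* For $n^{3/2}\le\Gamma\le e^{cn}$, the earlier lower bounds were consistent with anonymity costing only a constant factor. Theorem 1 shows that it costs a factor of order $\sqrt n$ throughout this range.

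*2) Impact of Data Heterogeneity:* With identified users, a finite population improves on the streaming rate once $\sigma/\epsilon\gg\sqrt n$. With anonymous users, Corollary 1 shows that no improvement is possible until $\sigma/\epsilon\gg n$.

## VI. Conclusion

We determined, up to a constant factor, the complexity of finding stationary points of non-convex finite sums with hidden indices. The lower bound regroups the users as the model moves, which forces the learner to repeat its head count along the whole path. The upper bound shows that an unreliable head count every $n$ steps is enough. Our results do not address convex losses. They also leave open the exact complexity for $B=1$, for growing $B$, and for accuracies exponentially small in $M$.

## Appendix

### A. Proof of Lemma 1

Fix $|A|\le\nu$ and a pattern in $\{0,1\}^A$. The number of users with this pattern in the clusters $\mathcal C_a(0)$ is binomial with mean at least $2^{-\nu}n$. By Chernoff's bound, it is below $2^{-\nu-1}n$ with probability at most $\exp(-2^{-\nu-3}n)$. There are at most $(3|\mathcal A|)^\nu$ choices of a set and a pattern. By (2), some outcome of the coins therefore gives every pattern at least $2^{-\nu-1}n$ users.

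Storing numbers at the sites of $A$ moves at most $\nu\lambda D\le2^{-\nu-2}n$ users. Thus each complement contains enough users to move, and every pattern has probability at least $2^{-\nu-2}$ under $Q_{A,b}$.

Passing from $b$ to $b'$ changes the patterns of at most $\lambda\sum_a|b_a-b'_a|$ users. Hence $\|Q_{A,b'}-Q_{A,b}\|_1\le\frac2m\sum_a|b_a-b'_a|$. Bounding the KL divergence by the chi-squared divergence gives
$$
\mathrm{KL}(Q_{A,b'}\|Q_{A,b})\le2^{\nu+2}\,\|Q_{A,b'}-Q_{A,b}\|_1^2 .
$$
The Cauchy–Schwarz inequality completes the proof.

### B. Proof of Lemma 2

*Active sites.* On a slab $|p-r|\le1/2$, only the levels $r-1,r,r+1$ have nonzero weight, so at most two of the $\omega_k$ are nonzero. Also, $\chi_{j,v}\neq0$ forces $v$ to equal the corresponding signs of $y$. Each nonzero $\omega_k$ thus contributes at most one height site and two guide sites.

*Products.* Call $\psi:\mathbb R\to[0,1]$ *admissible* if it is $C^1$ and piecewise $C^2$, with $\psi'^2\le\pi^2\psi(1-\psi)$ and $|\psi''|\le\pi^2/2$. The functions $q(\pm s)$, $q(|s|)$, $h(\pm s)$ and $w(s-r)$ are admissible. Call a product $\Pi=\prod_l\psi_l$ of admissible functions of distinct coordinates a *gate*. Then
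$$
\|\nabla\Pi\|^2\le\pi^2\sum_l(1-\psi_l)\prod_{k\ne l}\psi_k\le\pi^2,
$$
$$
\sum_{l\ne l'}(\partial_l\partial_{l'}\Pi)^2\le\pi^4\sum_{l\ne l'}(1-\psi_l)(1-\psi_{l'})\prod_{k\ne l,l'}\psi_k\le2\pi^4 .
$$
Indeed, for independent trials with success probabilities $\psi_l$, the first sum is the probability of exactly one failure. The second is twice the probability of exactly two failures. The diagonal of the Hessian is bounded by $\pi^2/2$. So $\|\nabla^2\Pi\|\le2\pi^2$ almost everywhere, however many factors there are.

*Increments.* The definitions give
$$
U_{k+1}-U_k=X_{k+1}-\Lambda_k,\qquad
\Lambda_k=\begin{cases}0,&k=0,\\ V_k-DX_k,&k\text{ ends a block},\\ V_k(1-u_{k+1}),&\text{otherwise}.\end{cases} \tag{6}
$$
Since $q_l\le u_l\le1$, we have $\Lambda_k\ge0$. Let $\delta_r=\beta_{r+1}-\beta_r$. For $0\le k<K$,
$$
\begin{aligned}
\delta_{2k}&=4P_{k+1},\\
\delta_{2k+1}&=8X_{k+1}-8\Lambda_k-4P_{k+1}+P_{k+1}h_{k+2}-P_kh_{k+1}\le8X_{k+1}.
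\end{aligned} \tag{7}
$$
Also, $\delta_r=4$ for $r<-1$, $\delta_{-1}=4+h_1$, and $\delta_r=0$ for $r\ge2K$.

*Smoothness.* On the slab $|p-r|\le1/2$, the reward sum in (3) equals
$$
\beta_r-w(p-r+1)\,\delta_{r-1}+w(p-r-1)\,\delta_r. \tag{8}
$$
By (6) and (7), this is the sum of three parts: a constant, a partial sum of the terms $8DZ_{j-1}Z_j$, and a combination of gates whose coefficients have total absolute value $O(D)$.

Each term $8DZ_{j-1}Z_j$, and each term $Z_j\sum_{l\in I_{j-1}}h_l$ of (3), involves only two consecutive blocks and has Hessian norm $O(D)$. Terms whose indices $j$ have equal parity involve disjoint coordinates. Hence $\|\nabla^2G\|=O(D)$ almost everywhere.

On the intersection of a slab with an open orthant in $y$, at most six profiles are not identically zero. Each is a combination of gates with total coefficient at most $24$. By (1) and (5), the gradient and Hessian of $f_i-G$ have norm $O(m)$ there. All the gradients are locally Lipschitz, so these almost-everywhere bounds imply the stated global bounds.

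*Initial gap.* Since $0\le U_k\le k$, we have $\beta_r\le\min\{4r+1,8K\}$. Using $\sum_rw(p-r)=1$ and $\sum_rr\,w(p-r)=p$, we obtain
$$
G\ge p-\min\{4p+1,8K\}-K\ge-9K .
$$
Finally, $G(0)\le1/2$, because the only negative reward present at $p=0$ is $\beta_{-1}=-4$, with weight $1/8$.

### C. Proof of Lemma 3

Suppose that $\|\nabla G(x)\|\le1/200$. Write $p=r+\theta$ with $r\in\mathbb Z$ and $|\theta|\le1/2$, so that level $r$ has weight at least $1/2$. Differentiating (8) gives
$$
\Big|\,1-\big(\tfrac12-\theta\big)\delta_{r-1}-\big(\tfrac12+\theta\big)\delta_r\Big|=|\partial_pG|\le\tfrac1{200}. \tag{9}
$$
This excludes $r<0$ and $r>2K$.

Let $\kappa=\lceil r/2\rceil$. If $r\ge1$, then (7) shows that $\delta_{r-1},\delta_r\le8X_\kappa$. Together with $X_0=1$, this yields $X_\kappa\ge1/10$ in every case. If $\kappa=K$, then $Z_J>0$ and we are done. We assume $\kappa<K$ and show that $\delta_{r-1},\delta_r\ge2$, which contradicts (9).

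*Step 1: monotonicity.* In the last two sums of (3), the only factors that can decrease in a coordinate $z_l$ are the $u_l$. At levels $r-1,r,r+1$, they occur only in $V_{\kappa-1}$ and $V_\kappa$. For each $u_l$ that occurs there, $q_l$ is a factor of $X_\kappa$. Thus $z_l>0$, and $u_l=q_l$ near $x$.

Consequently, each term of these two sums has a nonnegative partial derivative in every $z_l$ at $x$. When $z_l\le1$, the quadratic term of (3) contributes $(-1-z_l)_+\ge0$ to $-\partial G/\partial z_l$. No cancellation is therefore possible in such a coordinate.

In particular, suppose that these sums contain a term $\alpha h_l$ with $\alpha\ge1/20$ at $x$. Then $-\partial G/\partial z_l$ is at least $1/120$ if $z_l\in[-2,1)$, and at least $1$ if $z_l<-2$. Both cases are impossible, so
$$
\alpha\ge1/20\quad\Longrightarrow\quad q_l=1. \tag{10}
$$

*Step 2: the earlier blocks are complete.* Suppose that $\kappa\in I_j$. Then $Z_{j-1}\ge X_\kappa\ge1/10$. If $j\ge3$, applying (10) to the last sum of (3) gives $Z_{j-2}=1$. Repeating the argument gives $Z_1=\dots=Z_{j-2}=1$. Hence
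$$
\Pi:=P_\kappa=X_\kappa\ge1/10,
$$
and this also holds when $\kappa=0$.

*Step 3: the steered coordinate is complete.* Let $k=\lfloor r/2\rfloor$. The reward $\beta_r$ contains $P_kh_{k+1}$, and $P_k\ge\Pi$. By (10), $q_{k+1}=1$. If $r=0$, then $\delta_{-1}\ge4$ and $\delta_0=4$, as required. From now on, $\kappa\ge1$.

*Step 4: $\Pi$ is close to one.* Let $e$ be the position of $\kappa$ within its block. If $r=2\kappa$, then $\beta_r$ contains $8V_\kappa$, which equals $8eX_\kappa$ near $x$. If $r=2\kappa-1$, then $\beta_r$ contains $4P_\kappa$.

In either case, $\beta_r$ contains $\alpha$ times a product of factors $q_l$ with value $\Pi$, where $\alpha=8e$ or $\alpha=4$, respectively. The gradient of this product is supported on the coordinates with $0<z_l<1$, and its squared norm is
$$
\pi^2\Pi^2\sum_l\frac{1-q_l}{q_l}\ge\pi^2\Pi^2(1-\Pi).
$$
By Step 1, $\frac1{200}\ge\frac12\alpha\pi\Pi\sqrt{1-\Pi}$. It follows that $\alpha(1-\Pi)\le1/30$, and so $\Pi\ge119/120$.

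*Step 5: the clock moves forward.* By Step 1 and (6), $\Lambda_{\kappa-1}=0$ if $e=1$, and $\Lambda_{\kappa-1}=(e-1)X_{\kappa-1}(1-q_\kappa)$ otherwise. If $r=2\kappa-1$, this vanishes by Step 3. If $r=2\kappa$, Step 4 gives $8\Lambda_{\kappa-1}\le8e(1-\Pi)\le1/30$. In both cases, (7) yields
$$
\delta_{2\kappa-1}\ge4\Pi-\tfrac1{30}-1\ge2 .
$$
The other increment in (9) is $4P_{k+1}$, which equals $4\Pi\ge2$ by Step 3. This is the desired contradiction.

### D. Proof of Lemma 4

We may assume that the algorithm makes exactly $T$ queries. An *observation* is a pair consisting of a query and a site that is active at one of its points. Each query yields at most $\nu$ observations. Put
$$
N=\frac{m^2}{\nu2^{\nu+12}} .
$$
Condition (2) and $D\ge8$ imply $N\ge\nu$.

Fix a block $j$ and an integer $e$ with $0\le e\le D/2$. Let $N_{j,e}$ count the observations of sites in block $j$ with $e\le\rho(a)\le e+5$. We will show that
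$$
\mathbb EN_{j,e}\ge N/6. \tag{11}
$$
There are at least $K/2$ pairs $(j,e)$, and each observation is counted for at most six of them. So (11) gives $6\nu T\ge KN/12$, which proves the lemma.

*Two auxiliary oracles.* Oracle $\mathsf O_1$ is obtained from $f_i=G_0-\sum_a\xi_{i,a}\varphi_a$ by deleting every term that contains a factor $Z_{j'}$ with $j'\ge j$. This removes all sites of the blocks after $j$. By (4), an answer of $\mathsf O_1$ is a function of three things: the query, the blocks of $t$ before $j$, and the user's membership pattern on the remaining active sites.

A factor $Z_{j'}$ and its gradient both vanish at a point that does not match block $j'$. Hence $\mathsf O_1$ agrees with the true oracle unless a query point matches a block $j'\ge j$. If $J=1$, nothing is deleted and the two oracles always agree.

Oracle $\mathsf O_2$ is $\mathsf O_1$ with different numbers stored in block $j$. A height site stores $b'_a=\min\{\rho(a),e\}$. A guide site with string $v$ stores $b'_a=\mathbb 1\{\rho(a)=|v|\le e\}$. Then
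$$
|b_a-b'_a|\le(\rho(a)-e)_+ .
$$
Moreover, $\mathsf O_2$ depends only on the first $(j-1)D+e$ signs of $t$.

*A stopped run.* Call an observation *deep* if its site is in block $j$ and $\rho(a)\ge e$. This property also depends only on those first signs. Let $\tau$ be the first query at which the number of deep observations reaches $N$, with $\tau=\infty$ if there is none. Stop the run after $\min\{\tau,T\}$ queries. The stopped run contains at most $N+\nu\le2N$ deep observations.

Let $E$ be the event that at least one of the following occurs:

1. $\tau=\infty$ and the output matches a block $j'\ge j$.
2. $J\ge2$ and a query point of the stopped run matches a block $j'\ge j$.
3. At least $N/2$ deep observations of the stopped run have $\rho(a)\ge e+6$.

*The event $E$ under $\mathsf O_2$.* The remaining signs of $t$ are independent of the run. A given point thus matches a given block $j'\ge j$ with probability at most $2^{-D/2}$. By the hypotheses, the first two items have total probability at most $1/16$.

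Conditionally on the run, a deep observation has $\rho(a)\ge e+s$ with probability at most $2^{-s}$. By Markov's inequality, the third item has probability at most $(2N/64)/(N/2)=1/16$. Hence $\mathbb P_2(E)\le1/8$.

*The event $E$ under $\mathsf O_1$.* Let $\mathbb P_1$ and $\mathbb P_2$ be the joint laws of $t$, the algorithm's random seed, and the membership patterns of the stopped run. Under both oracles, the answers, the queries and the event $E$ are the same functions of these data.

For a deep observation under $\mathsf O_2$, the conditional expectation of $(\rho(a)-e)^2$ is at most $\sum_{s\ge1}(2s-1)2^{-s}=3$. The chain rule and Lemma 1 give
$$
\mathrm{KL}(\mathbb P_2\|\mathbb P_1)\le\frac{\nu2^{\nu+4}}{m^2}\,\mathbb E_2\sum_{\text{deep}}(\rho(a)-e)^2\le\frac{\nu2^{\nu+4}}{m^2}\cdot6N=\frac6{256}.
$$
By Pinsker's inequality, the total variation distance is below $1/8$. So $\mathbb P_1(E)\le1/4$.

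*The true run.* Couple the true oracle with $\mathsf O_1$ by using the same secret, seed and users. With probability at least $2/3-1/4>1/3$, the true run succeeds and $E$ fails in the $\mathsf O_1$ run.

On this event, the two runs agree through query $\min\{\tau,T\}$. If $\tau=\infty$, their common output would match block $J$, which is item 1. Hence $\tau\le T$, and there are at least $N$ deep observations. Since item 3 fails, at least $N/2$ of them are counted by $N_{j,e}$. This proves (11).

### E. Proof of Theorem 1

Set $m=M/(200C_0)$ and $\gamma=2^{-\nu-5}/\nu$. Choose $c=2^{-O(B)}$ small enough that $cM\le\gamma m/10$, and that $M\ge1/c$ implies
$$
\gamma m\ge8,\qquad 2BMe^{\gamma m/5}\le2^{\lfloor\gamma m\rfloor/2-4}. \tag{12}
$$
Consider an algorithm that solves the individual class with $T$ queries.

*The term $M^2$.* We follow [7]. Take a single site with $D=1$, which satisfies (2), and store $b\in\{0,1\}$ there. On $\mathbb R$, let
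$$
F_i(x)=\frac L2x^2+2\epsilon(2\xi_i-1)x .
$$
The gradient noise is at most $8\epsilon m\le\sigma$, and the initial gap is $2\epsilon^2/L\le\Delta$. The sets of $\epsilon$-stationary points for $b=0$ and $b=1$ are disjoint. So the two transcripts have total variation distance at least $1/3$. Lemma 1 and Pinsker's inequality give
$$
T\ge\frac{2m^2}{9\nu2^{\nu+4}}=2^{-O(B)}M^2 .
$$

*The term $M\Gamma$.* Let $K_0=\Gamma/(200C_0M)$. If $K_0<8$, then $M\Gamma=O(M^2)$ and the previous bound suffices. We may also assume $T<M\Gamma$. Set
$$
D=\min\{\lfloor K_0\rfloor,\lfloor\gamma m\rfloor\},\qquad J=\lfloor K_0/D\rfloor .
$$
Then $D\ge8$ and $K_0/2\le K\le K_0$.

The second condition in (2) holds because $D\le\gamma m$. Since $J\le\Gamma\le e^{\gamma m/10}$, we also have
$$
\ln(3|\mathcal A|)\le\ln12+\frac{\gamma m}{10}+\gamma m<4\gamma n,
$$
which is the first condition. If $J\ge2$, then $D=\lfloor\gamma m\rfloor$, and (12) gives $(BT+1)J\le2BM\Gamma^2\le2^{D/2-4}$. Thus Lemma 4 applies.

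Now rescale (5) as
$$
F_i(x)=200\,\epsilon s\,f_i(x/s),\qquad s=\epsilon M/L .
$$
By Lemma 2, this instance has the following properties:

- Each $\nabla F_i$ is Lipschitz with constant $200\epsilon C_0m/s=L$.
- The gradient noise is at most $200\epsilon C_0m=\epsilon M\le\sigma$.
- The initial gap is at most $200\epsilon sC_0K\le\Delta$.

So it belongs to the individual class for every $t$. If $\hat x$ is $\epsilon$-stationary for it, then $\|\nabla G(\hat x/s)\|\le1/200$, and $\hat x/s$ matches block $J$ by Lemma 3. Lemma 4 gives $T\ge2^{-O(B)}Km^2=2^{-O(B)}M\Gamma$. The dimension is $K+1\le1+\Gamma/M$. Averaging the two bounds and decreasing $c$ completes the proof.

### F. Proof of Theorem 2

A round makes at most $2\cdot320n^2+40n^2=680n^2$ queries, and $R\le1+160\Gamma/n$. This gives the query count. In the next three paragraphs, probabilities are conditional on the history before the round.

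*Censuses.* Consider a group of identical answers with true frequency $\phi$, which is a multiple of $1/n$. By Chebyshev's inequality, its empirical frequency is off by at least $1/(2n)$ with probability at most $4n^2\phi/(320n^2)=\phi/80$. The true frequencies sum to one, so a census is exact with probability at least $79/80$.

*Edge updates.* Let $x_s$ and $\hat v_s$ be the values after $s$ edge updates of the round. The process
$$
\zeta_s=\hat v_s-\hat v_0-\big(\nabla f(x_s)-\nabla f(x_0)\big),
$$
frozen when the round ends, is a martingale. Mean-squared smoothness gives $\mathbb E\|\zeta_n\|^2\le nL^2\eta^2/(40n)=\epsilon^2/640$. By Doob's inequality, $\max_s\|\zeta_s\|\le\epsilon/4$ with probability at least $39/40$.

Call a round *clean* if both censuses are exact and this bound holds. A round is clean with probability at least $19/20$.

*Progress in a clean round.* In a clean round, $\|\hat v_s-\nabla f(x_s)\|\le\epsilon/4$ throughout, so a recorded point is $\epsilon$-stationary. Since $f$ is $L$-smooth, each edge update decreases $f$ by at least
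$$
\eta\Big(\|\hat v_s\|-\frac\epsilon4\Big)-\frac{L\eta^2}2\ge\frac{\epsilon^2}{16L}.
$$
Thus $n$ edge updates decrease $f$ by at least $g$.

*The stack.* Call an entry at height $H\ge1$ *valid* if $f(x^H)\le f(0)-Hg$. Let $\Psi$ be the number of valid entries minus the number of invalid ones. Initially $\Psi=0$. A valid entry has height at most $\Delta/g$, so $\Psi\le\Delta/g$ at all times.

A clean round does one of three things: it removes an invalid entry, pushes a valid entry, or records an $\epsilon$-stationary point. The first two increase $\Psi$ by one, and the third leaves it unchanged. Any other round decreases $\Psi$ by at most one.

Let $S$ be the number of clean rounds that record a point, and let $W$ be the number of rounds that are not clean. Then $(R-S-W)-W\le\Delta/g$. The output is therefore $\epsilon$-stationary with probability at least
$$
\frac{\mathbb ES}R\ge1-\frac{2\,\mathbb EW}R-\frac{\Delta}{gR}\ge1-\frac1{10}-\frac1{10}=\frac45 .
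$$

## References

[1] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. NeurIPS*, 2013.

[2] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," in *Proc. ICML*, 2017.

[3] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *Proc. NeurIPS*, 2018.

[4] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *Proc. ICML*, 2021.

[5] D. Zhou and Q. Gu, "Lower bounds for smooth nonconvex finite-sum optimization," in *Proc. ICML*, 2019.

[6] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

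[7] Y. Arjevani, "Limitations on variance-reduction and acceleration schemes for finite sum optimization," in *Proc. NeurIPS*, 2017.

[8] Y. Arjevani, A. Daniely, S. Jegelka, and H. Lin, "On the complexity of minimizing convex finite sums without using the indices of the individual functions," arXiv:2002.03273, 2020.

[9] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

[10] C. Feng, H. H. Yang, D. Hu, Z. Zhao, T. Q. S. Quek, and G. Min, "Mobility-aware cluster federated learning in hierarchical wireless networks," arXiv:2108.09103, 2021.

[11] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[12] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, vol. 3, 1993.

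[13] P. Hubáček and E. Yogev, "Hardness of continuous local search: Query complexity and cryptographic lower bounds," in *Proc. SODA*, 2017.

[14] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, 1994.
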